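# Fair Range k-Supplier Clustering in One Pass: Ratio Exactly 3 with Nearly Optimal Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fair range $k$-supplier clustering, at most $k$ suppliers are opened so that the farthest client is as close as possible to an open supplier, while the number opened in each group stays in a prescribed range. Lu, Yue, Wu, Lin and Guo recently gave a one-pass $(3+\epsilon)$-approximation for streams in which clients precede suppliers. Its space is unbounded as $\epsilon\to0$. We give a deterministic one-pass algorithm with ratio exactly 3. It uses $O(k^32^k)$ words, whatever the stream length, the number of groups and the distances. Both the ratio and the base of the exponent are optimal in the distance-oracle model. Any smaller ratio requires linearly many stored points. Ratio 3 requires $\Omega(2^k/\sqrt k)$ stored points, even with randomization and only two groups. More generally, for every $\epsilon\in[0,1]$, the space needed for ratio $3+\epsilon$ is $\min\{2^k,1/\epsilon\}$ up to factors polynomial in $k$.

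## 1 Introduction

When facilities or representatives are chosen by distance alone, some groups of candidates may be passed over entirely. Fair range constraints prevent this by giving each group a minimum and a maximum number of seats. We study these constraints for the $k$-supplier objective, the largest distance from a client to its nearest open supplier.

The offline ratio of this problem is settled. For disjoint groups, Lu et al. [20] obtain ratio 3 in polynomial time, and a smaller constant is NP-hard even without fairness [14]. Their streaming algorithm reads the clients and then the suppliers. With $m$ groups, it achieves ratio $3+\epsilon$ in space $O(mk\epsilon^{-1}\log\Delta+mk^2)$, where $\Delta$ is the ratio between the largest and smallest distance scales it maintains [20, Theorem 3].

The extra $\epsilon$ comes from guessing the optimal radius. An offline algorithm can try every client–supplier distance. A streaming algorithm has to compress the clients before seeing any of these distances, so it prepares for a geometric grid of radii instead. Such a loss can be inherent. For $k$-center in sliding windows, ratio $4+\epsilon$ is possible in space independent of the window length, but ratio 4 is not [11].

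We show that for fair range $k$-supplier the loss can be removed, and we determine how much space this takes.

### 1.1 Related Work

**Fair range clustering.** Group quotas for $k$-center were studied by Kleindessner et al. [17] and Jones et al. [15], and two-sided ranges by Nguyen et al. [22]. Ratio 3 is achievable under any matroid constraint [4], and it is optimal in polynomial time already for two groups, unless $\mathrm P=\mathrm{NP}$ [23]. Gadekar et al. [10] gave 3-approximations for fair $k$-supplier, including a parameterized one for intersecting groups. Our closest predecessor is [20], whose problem and streaming model we adopt.

**Other fair clustering.** A separate line of work, begun by Chierichetti et al. [6], balances the clients within each cluster. Our constraints concern only the selected suppliers.

**Large-scale setting.** After the doubling algorithm of Charikar et al. [3], McCutchen and Khuller [21] and Guha [12] obtained ratio $2+\epsilon$ for $k$-center in one pass. In two passes, ratio $3+\epsilon$ was obtained by Kale [16] for matroid center with $O(k^2\epsilon^{-1}\log(1/\epsilon))$ points, and by Chiplunkar et al. [7] for fair $k$-center with $O(mk\epsilon^{-1}\log(1/\epsilon))$ points. Recent one-pass algorithms for fair $k$-center appear in [5, 19]. We know of no earlier algorithm that attains ratio 3 in the client-first model with space independent of the stream length and the distances.

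Our lower bounds use the distance-oracle model of [8, 12]. The nearest precedent is due to Giliberti et al. [11], who hide points in a random distance level and compare the run with an unperturbed one. We combine that device with the difficulty of finding two complementary sets in one pass, familiar from streaming set cover [13].

### 1.2 Our Contributions

Let $\mu=\min\{m,k\}$. Our results are as follows.

- We give a deterministic one-pass client-first **3-approximation** using $O(\mu k^22^k)$ words (Theorem 1). Its main component processes all real radii at once. It outputs at most $k$ sets of fewer than $2k$ clients, one of which covers every client within twice the optimal radius.
- We prove that ratio $3+\epsilon$ requires $\Omega(\min\{2^k/\sqrt k,\,1/\epsilon\})$ stored points, for every $\epsilon\in[0,1]$ (Theorem 3). Exponential space is therefore necessary at ratio 3.
- Combining these results with an adaptation of the known grid technique, we determine the space for every $\epsilon\in[0,1]$ up to factors polynomial in $k$ (Corollary 1).

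Appendix C extends the streaming 3-approximation to intersecting groups.

## 2 Preliminaries and Problem Formulation

Clients $C\neq\emptyset$ and suppliers $F$ lie in a metric space with distance $d$, and $n=|C|+|F|$. The suppliers are partitioned into groups $F_1,\dots,F_m$ with integer bounds $0\le\alpha_l\le\beta_l$. A set $S\subseteq F$ is *feasible* if $|S|\le k$ and $\alpha_l\le|S\cap F_l|\le\beta_l$ for all $l\in[m]$. The problem FR-$k$-SUP asks for a feasible set of minimum cost $\max_{c\in C}d(c,S)$, where $d(c,\emptyset)=\infty$. We assume that a nonempty feasible set exists. We fix an optimal set $S^*$ of cost $R^*$ and put $\tau^*=2R^*$.

All clients arrive before all suppliers, and each supplier comes with its group. The bounds and the number $k_0=k-\sum_l\alpha_l$ are read-only parameters. An algorithm can query distances only among its stored points and the arriving point, and it must output stored points. Upper bounds count words, each holding a point, a distance or a counter. Lower bounds count only stored points and allow unlimited other memory and time.

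**Definition 1.** A set is *$\lambda$-independent* if its pairwise distances exceed $\lambda$. A set $Q$ *$\lambda$-covers* a set $X$ if $d(x,Q)\le\lambda$ for all $x\in X$.

**Lemma 1.** *No supplier is within distance $R^*$ of two points of a $\tau^*$-independent client set, so such a set has size at most $k$. Hence, if some $k+1$ clients are $\lambda$-independent, then $\lambda<\tau^*$.*

This is immediate from the triangle inequality and $|S^*|\le k$.

Call $S\subseteq F$ *extendable* if $|S\cap F_l|\le\beta_l$ for all $l$ and
$$\operatorname{ex}(S):=\sum_l\max\{0,|S\cap F_l|-\alpha_l\}\le k_0 .$$
The next lemma is due to El Halabi et al. [9]. We include its short proof in Appendix A.1.

**Lemma 2.** *The extendable sets form a matroid of rank at most $k$. Every feasible set is extendable, and every basis is feasible.*

**Definition 2.** A *summary* is a triple $(Z,A,\kappa)$ such that $Z,A\subseteq C$ and $Z\cup A$ $\kappa$-covers $C$. It is *$\epsilon$-good* if $A$ is $\tau^*$-independent and $\kappa\le(2+\epsilon)R^*$. Its *cells* are the nonempty sets $T\subseteq Z\cup A$ with $|T\cap A|\le1$.

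A summary has at most $(|A|+1)2^{|Z|}$ cells.

## 3 Approximation Algorithms for FR-k-SUP

### 3.1 Client-First Streaming Algorithm with Ratio 3

We keep the three stages of [20].

- **Client streaming stage.** We compute at most $k$ summaries, one of which is $0$-good.
- **Supplier streaming stage.** We retain at most $\mu$ suppliers for each cell.
- **Post-streaming stage.** We cover each summary optimally with retained suppliers and select the best resulting guarantee.

#### 3.1.1 Client Streaming Stage

For a fixed threshold $\tau$, the greedy rule keeps a client if it is farther than $\tau$ from all clients kept so far. Running this rule for every $\tau\ge0$ divides the thresholds into intervals on which it behaves identically. To bound the space, we must merge intervals.

A cover for the left end of an interval is a cover throughout the interval. Likewise, an independent set for the right end is independent throughout. We therefore store both, and we merge only when the independent set is large enough to pay for the additional covering points. Pruning runs of similar value is in the spirit of smooth histograms [2] and of [11]. Here a merge costs extra points but does not increase the covering radius.

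We maintain an ordered rooted tree. Each node $v$ has:

- a nonempty interval $I_v=[\ell_v,r_v)$ and a number $e_v\in[\ell_v,r_v]$, such that the intervals of its children partition $[\ell_v,e_v)$ from left to right;
- client sets $A_v$ and $Z_v$, fixed when $v$ is created;
- unless $v$ is the root, a client set $G_v$ that grows by the greedy rule at threshold $\ell_v$.

In particular, a leaf has $e_v=\ell_v$. After the first client $c_1$, the tree is a single node with interval $[0,\infty)$, $A=\{c_1\}$ and $Z=\emptyset$.

For a non-root node $v$, let $W_v$ be a largest set among the $A_w$ and $G_w$, where $w$ ranges over $v$ and its descendants. The *score* of $v$ is $\phi(v)=|W_v|$. A child is a *record* if its score is strictly larger than that of every sibling to its right. The last child is always a record. Every client after $c_1$ is processed by calling Algorithm 1 at the root.

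**Algorithm 1:** UPDATE$(u,c)$

1. If $|A_u|=k+1$, return.
2. *(Descend.)* For each child $v$ of $u$:
   - if $|G_v|\le k$ and $d(c,G_v)>\ell_v$, add $c$ to $G_v$;
   - call UPDATE$(v,c)$.
3. *(Split.)* Let $e=\min\{d(c,A_u),r_u\}$. If $e>e_u$, append a leaf $v$ as the last child of $u$, with
$$I_v=[e_u,e),\qquad Z_v=Z_u,\qquad A_v=G_v=A_u\cup\{c\},$$
and then set $e_u\leftarrow e$.
4. *(Merge.)* Mark the records among the children $v_1,v_2,\dots$ of $u$. Replace each maximal run $v_i,\dots,v_{j-1}$ of unmarked children, together with their subtrees, by one leaf $v$ with
$$I_v=[\ell_{v_i},\ell_{v_j}),\qquad Z_v=Z_u\cup(G_{v_i}\setminus A_u),\qquad A_v=W_{v_j},\qquad G_v=G_{v_i}.$$

**Lemma 3.** *After a set $X$ of clients has been processed, the following hold.*

*(i) For every node $v$, distinct points of $A_v$ are at distance at least $r_v$, and $|Z_v|<|A_v|\le k+1$.*

*(ii) If $v$ is a child of $u$, then $A_u\subsetneq A_v$, $A_u\subseteq G_v$, $|G_v|\le k+1$, and $G_v$ is $\ell_v$-independent.*

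*(iii) If $v$ is a child of $u$ and $|G_v|\le k$, then $Z_u\cup G_v$ $\ell_v$-covers $X$.*

*(iv) If $|A_v|\le k$ and $e_v<r_v$, then $Z_v\cup A_v$ $e_v$-covers $X$.*

**Lemma 4.** *The tree has fewer than $2^{k+1}$ nodes between updates, and fewer than $2^{k+2}$ during an update.*

When the clients end, Algorithm 2 extracts summaries along one path of the tree.

**Algorithm 2:** EXTRACT, starting with $u$ equal to the root

1. Let $v$ be the last child of $u$ with score $k+1$. Put $\kappa=r_v$ if $v$ exists, and $\kappa=\ell_u$ otherwise.
2. If $\kappa<e_u$, let $w$ be the child of $u$ with $\ell_w=\kappa$, and output $(Z_u\cup(G_w\setminus A_u),A_u,\kappa)$.
3. If $\kappa=e_u<r_u$, output $(Z_u,A_u,\kappa)$.
4. If $v$ exists and $|A_v|\le k$, repeat with $u\leftarrow v$. Otherwise stop.

**Lemma 5.** *Algorithm 2 outputs at most $k$ summaries, each with $|Z|\le k-1$ and $|A|\le k$. At least one of them is $0$-good.*

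#### 3.1.2 Supplier Streaming Stage

One optimal supplier may serve several points of $Z\cup A$, so we retain suppliers for whole cells. For each cell $T$ of each summary, define the weight $w_T(f)=\max_{c\in T}d(c,f)$ and maintain a set $B_T$, initially empty.

- If $m\le k$, then $B_T$ contains a lightest supplier seen so far from each group.
- If $m>k$, each arriving supplier is added to $B_T$. If $B_T$ ceases to be extendable, a heaviest element of its unique circuit in the matroid of Lemma 2 is deleted.

These are weighted versions of the representative sets in [7, 16, 20]. We also build one basis $B_0$ greedily. Let $\widehat F=B_0\cup\bigcup_TB_T$.

**Lemma 6.** *If $(Z,A,\kappa)$ is one of the summaries and $A$ is $\tau^*$-independent, then some extendable subset of $\widehat F$ $R^*$-covers $Z\cup A$.*

#### 3.1.3 Post-Streaming Stage

Consider each summary $(Z,A,\kappa)$ and each radius $\rho\in\{d(c,f):c\in Z\cup A,\ f\in\widehat F\}$. We test whether an extendable subset of $\widehat F$ $\rho$-covers $Z\cup A$. Among the successful tests, we choose one minimizing $\kappa+\rho$. We augment its covering set to a basis with elements of $B_0$ and return that basis.

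**Theorem 1.** *FR-$k$-SUP has a deterministic one-pass client-first 3-approximation algorithm using $O(\mu k^22^k)$ words. It takes $2^k\operatorname{poly}(k)$ time per arrival and $2^{O(k)}$ time after the stream.*

With two passes the arrival order may be arbitrary, since the first pass can read the clients and the second the suppliers. This includes the case $C=F$.

### 3.2 Client-First Streaming Algorithm with Ratio $3+\epsilon$

When $\epsilon>2^{-k}$, a grid can replace the tree. The next statement is a routine adaptation of [7, 12, 16, 21]. We need it to complete the tradeoff.

**Theorem 2.** *For $\epsilon\in(0,1]$, FR-$k$-SUP has a deterministic one-pass client-first $(3+\epsilon)$-approximation algorithm using $O(\mu k\epsilon^{-1}\log(2/\epsilon))$ words. Its time is polynomial in the input size and $1/\epsilon$.*

## 4 Lower Bounds

In this section algorithms may be randomized, and they must succeed with probability at least $2/3$ on every instance. The first statement is a supplier version of a standard observation for $k$-center [12].

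**Proposition 1.** *A one-pass client-first algorithm with ratio below 3 must store $\Omega(n)$ points, even for $k=m=1$.*

For ratios of 3 and above, we use $k-3$ chains of clients, each divided into distance levels. One random level hides a client in every chain. If the algorithm forgets that level, its only reliable way to cover the hidden clients within $3R^*$ is to cover the earlier levels of all chains with two suppliers. This requires a complementary pair among exponentially many subsets of chains, and one member of the pair arrives last.

**Theorem 3.** *Let $k\ge6$ and $0\le\epsilon\le1$, with $1/0=\infty$. A one-pass client-first $(3+\epsilon)$-approximation algorithm for FR-$k$-SUP must store*
$$\Omega\big(\min\{2^k/\sqrt k,\ 1/\epsilon\}\big)$$
*points. This holds even for two groups and with all nonzero distances in $[1,4]$.*

Now apply Theorem 1 when $\epsilon\le2^{-k}$. Otherwise apply Theorem 2, noting that $\log_2(2/\epsilon)\le k+1$.

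**Corollary 1.** *Let $k\ge6$, $0\le\epsilon\le1$ and $\Psi=\min\{2^k,1/\epsilon\}$. For instances with at most $m$ groups, where $m\ge2$, the optimal space for ratio $3+\epsilon$ lies between $\Omega(\Psi/\sqrt k)$ and $O(\mu k^2\Psi)$.*

## 5 Conclusion

One client-first pass attains ratio 3 for fair range $k$-supplier, with space depending only on $k$. No smaller ratio is possible in sublinear space. Up to polynomial factors in $k$, the space for ratio $3+\epsilon$ grows like $1/\epsilon$ until $\epsilon$ reaches $2^{-k}$, and then stays at $2^k$ all the way to $\epsilon=0$.

# Appendix

## A Proofs for the Streaming Algorithms

### A.1 Proof of Lemma 2

The empty set is extendable, and so is every subset of an extendable set. Write $s_l=|S\cap F_l|$, so that
$$\operatorname{ex}(S)=|S|-\sum_l\min\{s_l,\alpha_l\}.$$
It follows that feasible sets are extendable and that extendable sets have size at most $k$.

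Let $S,S'$ be extendable with $|S|<|S'|$, and put $s'_l=|S'\cap F_l|$. If $s_l<\min\{s'_l,\alpha_l\}$ for some $l$, we can add an element of $(S'\setminus S)\cap F_l$ to $S$ without changing $\operatorname{ex}(S)$. Otherwise $\min\{s_l,\alpha_l\}\ge\min\{s'_l,\alpha_l\}$ for all $l$, so $\operatorname{ex}(S)<\operatorname{ex}(S')\le k_0$. We can then add an element of $S'\setminus S$ from any group with $s_l<s'_l$. In both cases $s_l+1\le s'_l\le\beta_l$, which proves the exchange axiom.

Finally, $\alpha_l\le\min\{\beta_l,|F_l|\}$ because the instance is feasible. An extendable set with $s_l<\alpha_l$ can therefore be enlarged. Hence every basis is feasible. □

### A.2 Proof of Lemma 3

We first record a consequence of (i) and (ii):

> $(\ast)$ If $v$ is a child of $u$, then $W_v$ is $\ell_v$-independent, $A_u\subsetneq W_v$, and $|G_v|\le\phi(v)\le k+1$.

Indeed, for every $w$ in the subtree of $v$, the sets $A_w$ and $G_w$ contain $A_u$. They are $\ell_w$-independent, and $\ell_w\ge\ell_v$. Also $|W_v|\ge|A_v|>|A_u|$.

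All four properties hold after the first client. Suppose they hold for $X$ and a client $c$ arrives. We show, by induction from the leaves, that UPDATE$(u,c)$ establishes them for $X\cup\{c\}$ within the subtree of $u$. The set $G_u$ is handled by the call at the parent. If $|A_u|=k+1$, then $u$ is a leaf by (i) and (ii), and there is nothing to prove. Assume $|A_u|\le k$.

*Descend.* The greedy rule keeps each $G_v$ $\ell_v$-independent and of size at most $k+1$. If $|G_v|\le k$ afterwards, then $d(c,G_v)\le\ell_v$, and (iii) already held for $X$. The recursive calls take care of the subtrees.

*Split.* Suppose a leaf $v$ is created. The old value of $e_u$ equals $\ell_v$ and is smaller than $e\le r_u$. By (iv), $Z_u\cup A_u$ $\ell_v$-covers $X$. Adding $c$ gives (iii) and (iv) for $v$. Since $d(c,A_u)\ge e>\ell_v\ge0$, we have $c\notin A_u$, and all pairwise distances in $A_v=G_v$ are at least $e=r_v$. Together with $|Z_u|<|A_u|\le k$, this gives (i) and (ii).

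Whether or not a leaf is created, suppose $e_u<r_u$ after this step. Then $e\le e_u<r_u$, so $d(c,A_u)=e\le e_u$. Since $e_u$ has not decreased, (iv) holds for $u$.

*Merge.* Consider a run $v_i,\dots,v_{j-1}$ and its replacement $v$. Every non-record has a later sibling of at least the same score. Following such siblings from $v_i$ leads to a record at position $j$ or later. Since $v_j$ is a record, we get $\phi(v_i)\le\phi(v_j)$. Thus $|G_{v_i}|\le|A_v|$, and
$$|Z_v|\le|Z_u|+|G_{v_i}|-|A_u|<|G_{v_i}|\le|A_v|.$$
The remaining claims about $A_v$ in (i) and (ii) follow from $(\ast)$ for $v_j$, because $r_v=\ell_{v_j}$. The claims about $G_v$ in (ii) and (iii) are inherited from $v_i$, because $\ell_v=\ell_{v_i}$.

For (iv), suppose $|A_v|\le k$. Then $|G_{v_i}|\le k$. By (iii), the set $Z_v\cup A_v\supseteq Z_u\cup G_{v_i}$ covers $X\cup\{c\}$ within $\ell_{v_i}=e_v$. □

### A.3 Proof of Lemma 4

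After an update, the children of each node are of two kinds. The marked children have distinct scores. Each of them is preceded by at most one leaf created by a merge. A later merge at an ancestor either deletes this entire subtree or leaves it unchanged.

We prove the following by induction on $b\ge0$: if all children of $u$ have score at most $|A_u|+b$, then the subtree of $u$ has at most $2^{b+1}-1$ nodes.

By $(\ast)$, every child has score greater than $|A_u|$. This settles $b=0$. For larger $b$, consider a marked child $v$ of score $|A_u|+j$, where $1\le j\le b$. Its own children have score at most $\phi(v)\le|A_v|+j-1$. Its subtree therefore has at most $2^j-1$ nodes, or $2^j$ with the preceding leaf. Each $j$ occurs at most once, so the total is at most
$$1+\sum_{j=1}^b2^j=2^{b+1}-1 .$$
At the root we may take $b=k$. During an update, each old node creates at most one leaf by splitting, and merges do not increase the number of nodes. □

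### A.4 Proof of Lemma 5

Along the visited path, $|A_u|$ increases strictly and stays in $[k]$. At most $k$ triples are therefore output.

In Step 2, the child $w$ lies to the right of every child of score $k+1$, so $|G_w|\le k$. The triple is a summary by Lemma 3(iii). Its first set has size at most $|Z_u|+|G_w|-|A_u|\le k-1$. In Step 3, the same conclusions follow from Lemma 3(i) and (iv). Note that a summary is output at $u$ whenever $\kappa<r_u$.

Let $u$ be the last visited node with $\tau^*\in I_u$. Such a node exists because the root qualifies. By Lemma 3(i), $A_u$ is $\tau^*$-independent. It suffices to show $\kappa\le\tau^*$ at $u$, since then $\kappa<r_u$ and the summary output there is $0$-good.

If $u$ has no child of score $k+1$, then $\kappa=\ell_u\le\tau^*$. Otherwise let $v$ be the last such child. By $(\ast)$ and Lemma 1, $\ell_v<\tau^*$. Suppose $\tau^*<r_v$. Then $\tau^*\in I_v$ and $A_v$ is $\tau^*$-independent, so $|A_v|\le k$. The algorithm would visit $v$, contrary to the choice of $u$. Hence $\kappa=r_v\le\tau^*$. □

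### A.5 Proof of Lemma 6

Assign each point of $Z\cup A$ to a supplier of $S^*$ within distance $R^*$. Let $f_1,\dots,f_p$ be the distinct suppliers used, and let $T_i$ be the set assigned to $f_i$. By Lemma 1, each $T_i$ is a cell. Moreover $w_{T_i}(f_i)\le R^*$.

If $m\le k$, replace each $f_i$ by the member of $B_{T_i}$ from its group. This supplier $R^*$-covers $T_i$. No group count increases, so the resulting set is extendable.

Now let $m>k$, and write $B'_T=\{b\in B_T:w_T(b)\le R^*\}$. If a deleted supplier belongs to $B'_T$, then its whole circuit does, so deletions never change the span of $B'_T$. Consequently the final $B'_{T_i}$ spans $f_i$.

Start from $S=\{f_1,\dots,f_p\}$ and treat $i=1,\dots,p$ in turn. As $S$ is extendable, $f_i$ lies outside the span of $S\setminus\{f_i\}$. Some $b_i\in B'_{T_i}$ must then also lie outside that span. Replacing $f_i$ by $b_i$ keeps $S$ extendable and of size $p$. At the end, $S$ $R^*$-covers every $T_i$. □

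### A.6 Proof of Theorem 1

*Ratio.* The output is a basis, so it is feasible by Lemma 2. By the triangle inequality, its cost is at most the selected value $\kappa+\rho$. By Lemmas 5 and 6, some successful test has $\kappa\le2R^*$ and $\rho\le R^*$. The cost is therefore at most $3R^*$.

*Streaming stages.* By Lemma 4, the tree occupies $O(k2^k)$ words. The sets $W_v$ are computed bottom-up, so an update takes $2^k\operatorname{poly}(k)$ time. By Lemma 5, there are $O(k^22^k)$ cells. They are enumerated from the summaries in a fixed order and need not be stored explicitly. Each requires $O(\mu)$ words and $\operatorname{poly}(k)$ time per supplier.

*Post-streaming stage.* To stay within this space, we use inclusion–exclusion, as in [1]. For $P\subseteq\widehat F$, let $\nu(P)$ be the number of extendable subsets of $P$. It is the sum of the coefficients of $y^0,\dots,y^{k_0}$ in
$$\prod_{l:\,P\cap F_l\ne\emptyset}\ \sum_{j=0}^{\min\{\beta_l,k\}}\binom{|P\cap F_l|}{j}\,y^{\max\{0,j-\alpha_l\}} .$$
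Let $Q=Z\cup A$. The number of extendable subsets of $P$ that $\rho$-cover $Q$ is
$$\sum_{Y\subseteq Q}(-1)^{|Y|}\,\nu\big(\{f\in P:d(f,Y)>\rho\}\big).$$
We have $|Q|<2k$ and $|\widehat F|=2^{O(k)}$. After truncating all products at degree $k_0$, the sum can be evaluated in $2^{O(k)}$ time. The workspace is $O(|\widehat F|)$ words together with $O(k)$ integers of $O(k^2)$ bits.

To recover a covering set, start with $P=\widehat F$ and delete each supplier in turn if the count stays positive. The final $P$ contains a solution, and any supplier outside that solution would have been deleted. So $P$ is itself a solution. There are $2^{O(k)}$ evaluations in total. □

### A.7 Proof of Theorem 2

Put $\delta=\epsilon/6$ and $q=1+\delta$. Let $J$ be the least integer such that $K:=q^J\ge q/\delta$. Then $J=O(\epsilon^{-1}\log(2/\epsilon))$.

*Nets.* Buffer the first $k+1$ distinct clients. If there are fewer, use the single net $D=C$ with error $\eta=0$. Otherwise let $L$ be their minimum distance. Two of them share an optimal supplier, so $0<L\le\tau^*$.

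Run $J$ copies of the following procedure on all clients. Copy $i\in\{0,\dots,J-1\}$ starts with $\lambda=Lq^i$ and $D=\emptyset$. It adds a client $c$ to $D$ if $d(c,D)>\lambda$. While $|D|>k$, it multiplies $\lambda$ by $K$ and replaces $D$ by a maximal $\lambda$-independent subset.

The net $D$ is always $\lambda$-independent. It also $q\lambda$-covers the processed clients, because $q\lambda/K+\lambda\le q\lambda$. At the end, its error is defined as $\eta=q\lambda$.

*Summaries.* For each net $D$ and each $\sigma\in\{d(x,y):x,y\in D\}$, including $\sigma=0$, take a maximal $\sigma$-independent subset $A$ of $D$. Then $(\emptyset,A,\sigma+\eta)$ is a summary. Let $\sigma^*$ be the largest such $\sigma$ that is at most $\tau^*$. Its set $A$ is $\tau^*$-independent, since no distance in $D$ lies in $(\sigma^*,\tau^*]$. If there are at most $k$ distinct clients, this summary is $0$-good.

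Otherwise let $j\ge0$ be least with $\lambda^*:=Lq^j\ge\tau^*$, so that $\lambda^*\le q\tau^*$. The final threshold of copy $j\bmod J$ is $\lambda=\lambda^*K^z$ for some integer $z$. It satisfies $\lambda/K<\tau^*$. This follows from Lemma 1 if the threshold was ever raised, and from $\lambda/K<L$ if it was not. Hence $z\le0$.

- If $z=0$, then $D$ is $\tau^*$-independent, and $\sigma=0$ gives $\kappa=q\lambda^*$.
- If $z<0$, then $\sigma=\sigma^*$ gives $\kappa\le\tau^*+q\lambda^*/K\le q\lambda^*$.

In both cases $\kappa\le q^2\tau^*\le(2+\epsilon)R^*$, so the summary is $\epsilon$-good.

*Suppliers and output.* All cells are singletons from the nets, so there are at most $kJ$ distinct cells. The supplier stage of Section 3.1.2 thus uses $O(\mu kJ)$ words.

After the stream, generate the summaries and radii one at a time, and test only radii $\rho$ for which $A$ is $2\rho$-independent. For the good summary, this retains every candidate $\rho\le R^*$. Lemma 6 then gives ratio $3+\epsilon$.

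In each test, the sets $\{f\in\widehat F:d(c,f)\le\rho\}$ for $c\in A$ are disjoint. Choosing an extendable set with one supplier from each is a matroid intersection problem. Edmonds' augmenting-path algorithm solves it in polynomial time [18]. It needs $O(|\widehat F|)$ words if the arcs of the exchange graph are computed on demand. □

## B Proofs for the Lower Bounds

In both proofs, an arriving point reveals only its position in the stream, whether it is a client or a supplier, and its group. We give a distribution on instances. By averaging over the algorithm's coins, it suffices to bound the success probability of a deterministic algorithm that stores at most $s$ points between arrivals.

### B.1 Proof of Proposition 1

Take $M\ge2$ clients and $M$ suppliers. Choose a client $h$ and a supplier $g$ independently and uniformly. Join $h$ to $g$, join every other client to every supplier, and use the shortest-path metric of this graph. Then $g$ has cost 1, and every other supplier has cost 3.

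All client–client distances equal 2. So $h$ is still stored at the end of the client stream with probability at most $s/M$. If it is not stored, no later query depends on $g$. The success probability is at most $(s+1)/M$, which forces $s=\Omega(n)$. □

### B.2 Proof of Theorem 3

The claim is trivial for $\epsilon>2/5$. Otherwise set
$$N=k-3,\qquad p=\Big\lfloor\frac{N-1}2\Big\rfloor,\qquad \Lambda=\binom Np=\Theta\Big(\frac{2^k}{\sqrt k}\Big),$$
$$H=\min\Big\{\Lambda,\Big\lfloor\frac2{5\epsilon}\Big\rfloor\Big\},\qquad \delta=\frac1{2H},\qquad M=12kH,$$
where $H=\Lambda$ if $\epsilon=0$. We prove that $s>H/4$.

**The stream.** For each *chain* $i\in[N]$ and *level* $t\in[H]$ there is a block $C_{i,t}$ of $M$ clients. The blocks arrive one after another, in a fixed order of nondecreasing level.

Group $F_2$ comes next. It consists of *pools* $P_0,\dots,P_N$ of $M$ suppliers each. Group $F_1$ comes last. It contains one supplier $f_X$ for each $p$-subset $X\subseteq[N]$, in a fixed order, followed by one final supplier. The bounds are $\alpha_1=\beta_1=2$ and $\alpha_2=\beta_2=N+1$.

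Choose the following independently and uniformly:

- a level $\theta\in[H]$;
- positions $z_1,\dots,z_N\in[M]$;
- a supplier $g_i\in P_i$ for each $0\le i\le N$;
- a $p$-subset $Y\subseteq[N]$.

The *hidden client* $h_i$ is the $z_i$-th client of $C_{i,\theta}$. The final supplier is $f_{\overline Y}$, where $\overline Y=[N]\setminus Y$. From now on, $f_X$ denotes any supplier of $F_1$, including the final one. Put
$$R=1+\delta(\theta-1)/2 .$$
Then $1\le R<5/4$ and $3<3R+\delta<4$.

**The distances.** Define reference distances $d_0$ between distinct clients. Within a chain, $d_0=2$. Between clients of different chains at levels $t$ and $t'$,
$$d_0=2+\delta\max\{t,t'\}\le5/2 .$$
The actual client distances agree with $d_0$, with two exceptions:

- $d(h_i,h_j)=2$ for $i\ne j$;
- $d(h_i,c)=3$ for $c\in C_{i,t}$ with $t>\theta$.

Two distinct suppliers are at distance 3 if at least one is in $P_0$, and at distance 2 otherwise.

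The following client–supplier pairs are *near* and have distance $R$.

| Supplier | Near clients |
|---|---|
| $f_X$ | $C_{i,t}$ for $i\in X$ and $t<\theta$ |
| every supplier in $P_i$, $i\ge1$ | $C_{i,t}$ for $t>\theta$ |
| $g_i$, $i\ge1$ (in addition) | $C_{i,\theta}\setminus\{h_i\}$ |
| $g_0$ | $h_1,\dots,h_N$ |

The client $h_i$ is *far* from every supplier other than $g_0$, $g_i$ and the $f_X$ with $i\in X$. Far pairs have distance $3R+\delta$. All remaining client–supplier pairs have distance 3.

**Claim 1.** *These distances form a metric.*

Every pair that is not near has distance in $[2,4]$, so triangles without a near pair are valid. Near pairs join clients to suppliers, so a triangle contains at most two of them.

*Two near pairs.* We must show that the third side is at most $2R$. Two suppliers near the same client both lie outside $P_0$, so their distance is 2. Two clients near the same supplier are both below level $\theta$, or both non-hidden in one chain, or both hidden. Their distance is at most $2+\delta(\theta-1)=2R$ in the first case, and equals 2 in the others.

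*Exactly one near pair $(c,f)$.* Let $x$ be the third point. We must show $|d(x,c)-d(x,f)|\le R$. If neither of these pairs is far, both distances lie in $[2,3]$ and we are done.

If $x$ is a supplier far from $c$, then $c$ is hidden and $f=g_0$. Thus $d(x,f)=3$, and the difference is below 1.

It remains to consider $x=h_i$ far from $f$. We need $d(h_i,c)\ge2R+\delta=2+\delta\theta$. Since $f\ne g_0$, the client $c$ is not hidden. If $c$ lies in another chain, the inequality follows from the definition of $d_0$. Suppose $c$ lies in chain $i$. A level below $\theta$ would force $f=f_X$ with $i\in X$, and level $\theta$ would force $f=g_i$. Neither supplier is far from $h_i$. So $c$ is above level $\theta$, and $d(h_i,c)=3$. This proves Claim 1.

**Claim 2.** *Every $(3+\epsilon)$-approximate solution contains one of $f_Y,g_0,\dots,g_N$.*

The set $\{f_Y,f_{\overline Y},g_0,\dots,g_N\}$ is feasible and has cost $R$. Let $S$ be a feasible set containing none of the listed suppliers.

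The labels of its two suppliers from $F_1$ miss some $i\in[N]$. Indeed, two $p$-sets cannot cover $[N]$, as $2p<N$. Also, a $p$-set $X$ satisfies $X\cup\overline Y=[N]$ only if $X=Y$. Hence $h_i$ is far from all of $S$, and the ratio of $S$ is at least
$$3+\frac\delta R>3+\frac2{5H}\ge3+\epsilon .$$
This proves Claim 2.

**The success probability.** Run the algorithm on the client stream with distances $d_0$. This is a prefix of a valid instance, obtained by placing every supplier at distance 2 from all other points. The *reference run* therefore stores at most $s$ points, and it does not depend on our random choices. Consider two events.

- $E_1$: for some $i$, the reference run stores $h_i$ just after processing block $C_{i,\theta}$. Then $\Pr[E_1]\le Ns/M$.
- $E_2$: the reference run stores a client of level $\theta$ when the clients end. Then $\Pr[E_2]\le s/H$.

Fix values of $\theta,z_1,\dots,z_N$ for which neither event occurs. Every client pair on which $d$ differs from $d_0$ consists of a hidden client and a client of a later block. In the reference run, the former is discarded before the latter arrives. By induction on arrivals, the actual run agrees with the reference run throughout the client stream. In particular, it enters the supplier stream with no client of level $\theta$.

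The choices $g_0,\dots,g_N$ affect only distances to clients of level $\theta$. The output is therefore independent of them. It is a feasible set containing some $g_i$ with probability at most $k/M$.

The choice of $Y$ affects only distances to the final supplier. The set stored just before that arrival is therefore independent of $Y$. It contains $f_Y$ with probability at most $s/\Lambda$, and otherwise $f_Y$ cannot be output.

By Claim 2, the success probability is at most
$$\frac{Ns+k}{M}+\frac sH+\frac s\Lambda .$$
For $s\le H/4$ this is at most $5/48+1/2<2/3$. Hence $s>H/4=\Omega(\min\{2^k/\sqrt k,1/\epsilon\})$. □

## C Extension to Intersecting Supplier Groups

Suppose a supplier may belong to several groups and counts toward each of them. The 3-approximations of [10, 20] for this setting are offline. Our client stage uses only the fact that $|S^*|\le k$, so it applies unchanged.

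**Theorem 4.** *For intersecting groups, there is a deterministic one-pass client-first 3-approximation algorithm using $O(k^22^{k+m})$ words and $2^{O(k(k+m))}$ time after the stream.*

*Proof.* The *pattern* of a supplier is the set of groups containing it. For each cell $T$ and each pattern, retain a supplier of that pattern minimizing $w_T$. Also retain the first $k$ suppliers of each pattern, or all of them if there are fewer, as a reserve.

Take the $0$-good summary, and define $f_i$ and $T_i$ as in Appendix A.5. Replace each $f_i$ by the supplier retained for $T_i$ and the pattern of $f_i$. The resulting set $R^*$-covers $Z\cup A$ and has no more suppliers of any pattern than $S^*$ has. Each reserve has at least as many suppliers as $S^*$ has of that pattern. We can therefore add reserve suppliers until all pattern counts equal those of $S^*$, which makes the set feasible.

After the stream, enumerate all summaries and all feasible sets $S$ of retained suppliers. Return a set minimizing $\kappa+\max_{c\in Z\cup A}d(c,S)$. This quantity bounds the cost of $S$, and its minimum is at most $3R^*$. There are $O(k^22^{k+m})$ retained suppliers, which gives both resource bounds. □

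## D Limitations and Future Work

**Limitations.** The upper and lower bounds differ by a polynomial factor in $k$. The lower bounds count stored points in general metrics. They do not address algorithms that exploit coordinates. Theorem 3 uses two groups and separate client and supplier sets, so it does not cover a single group or the two-pass case $C=F$.

**Future work.** It remains to determine the space needed for ratio 3 in those two cases. Another question is whether the summaries of Lemma 5 can be computed in space polynomial in $k$, which would confine the exponential cost to the supplier stream.
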